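# Optimal program size for multi-copy programmable discrimination of qubit states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable discriminator is a fixed measurement that is told, through a quantum program, which two states it must distinguish. A program made of $n$ copies of each of two pure qubit states has dimension $D=(n+1)^2$, and the machine misses the known-state optimum by an amount of order $D^{-1/2}$. We determine how far an arbitrary encoding of the pair can reduce this excess, for equally likely, isotropically distributed states of known common purity and a fixed number $m$ of data copies. For unambiguous discrimination of pure states the optimal excess is $D^{-1}$, up to logarithmic factors. For minimum error discrimination it is, up to constants, $D^{-1}$ if $m=1$, $D^{-2/3}$ if $m=2$ or if $m\ge3$ and the states are pure, and $D^{-1/2}$ otherwise. Classical programs give only $D^{-1/2}$ for every $m\geq 2$. The minimum error programs can be prepared from copies of unknown states, which fixes the memory that a learning machine needs.

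## I. Introduction

The best measurement for telling two quantum states apart depends on the states, both when errors are forbidden [1] and when their probability is minimized [2]. A device meant to handle every pair must therefore receive a description of the pair, and a finite register can carry only an imperfect one.

Such devices were introduced by Dušek and Bužek [3]. In their most studied form the program consists of copies of the two states [4]. Sentís, Bagan, Calsamiglia and Muñoz-Tapia [5] solved this problem for qubits, with $n$ copies at each program port and $m$ at the data port. For pure states they found the inconclusive probability
$$P^?=\frac{2}{m+2}+\frac{m}{(m+2)(n+1)},$$
whose first term is the average for known states. They also found an excess of order $1/n$ in the minimum error approach, for pure states with any $m$ and for mixed states with $m=1$. Later work on learning machines refined these rates as functions of $n$ [6–8]. In particular, for pure states and $m=1$ the copies can be replaced by a classical record at no loss [7].

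Program size has been studied mainly for devices that must reproduce a prescribed operation. Exact universal programming is impossible [9]. Bounds on approximate programming are known for measurements [10,11], including an error of order $1/D$ for projective qubit measurements [10], and the optimal exponent is known for unitary gates [12]. For isometries, a recent construction is cheaper than a count of parameters would suggest, but its optimality is left open [13]. These results do not determine the size of a multi-copy discriminator, which need not reproduce any particular measurement.

Here we optimize over all programs, and find the following average excess over the known-state optimum.

| Approach | States | Data copies | Optimal excess |
|---|---|---|---|
| Unambiguous | pure | any $m$ | $D^{-1}$, up to logarithms |
| Minimum error | pure or mixed | $m=1$ | $\Theta(D^{-1})$ |
| Minimum error | pure | $m\ge2$ | $\Theta(D^{-2/3})$ |
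| Minimum error | mixed | $m=2$ | $\Theta(D^{-2/3})$ |
| Minimum error | mixed | $m\ge3$ | $\Theta(D^{-1/2})$ |

The purity and $m$ are fixed and known, and the program may depend jointly on the two states. Thus, to leading order, one half of the program qubits of the unambiguous machine of Ref. [5] can be saved. For its pure state minimum error machine with $m\ge2$ the saving is one quarter. Neither saving can be increased. The upper bound in the second row is elementary and is included for comparison.

In Sec. II we construct the machines for pure states, and in Sec. III we prove the lower bounds. Mixed states are treated in Sec. IV and programs prepared from copies in Sec. V. Two appendices, placed after the conclusions, contain a rank bound and a computation.

## II. Pure states

The two equally likely states are $\rho_i=(1+r\,\vec n_i\cdot\vec\sigma)/2$, where $0<r\le1$ and the unit vectors $\vec n_i$ are independent and uniformly distributed. We denote the pair by $u$. A machine is a POVM on $\mathbb C^D\otimes(\mathbb C^2)^{\otimes m}$, together with a measurable assignment of a program state $\phi(u)$ to each pair. The program is *classical* if it is one of $D$ labels, each selecting a POVM on the data.

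Let $\varepsilon(u)\ge0$ be the excess of the inconclusive or error probability over its optimal value for known states. We write $\Delta$ for its average, and $\Delta^?(D)$ and $\Delta^{\rm ME}(D)$ for the infimum of $\Delta$ over all machines. Pure programs suffice, since $\varepsilon$ is affine in the program and every vector in the support of an error free program is error free. Constants in $\lesssim$, $O$ and $\Theta$ depend only on $m$ and $r$.

In this section and the next, $r=1$. We put $\Psi_i=\psi_i^{\otimes m}$ and $c=|\langle\psi_1|\psi_2\rangle|$. The overlap $c$ has density $2c$ on $[0,1]$.

**Unambiguous approach.** The POVM $\{E_1,E_2,E_?\}$ must satisfy $E_2(\phi\otimes\Psi_1)=E_1(\phi\otimes\Psi_2)=0$. If $q_i$ is the inconclusive probability for input $i$, then $q_1q_2\ge c^{2m}$ and $\varepsilon=(q_1+q_2)/2-c^m$ [1].

We begin with $m=1$. The idea is to store the midpoint of the two Bloch vectors classically. The rest is stored in geometric sequences on which the machine acts by shifts, as in probabilistic programmable gates [14].

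Fix a small power of two, $s_0$. Sort the pairs into classes $s\le c\le2s$, with $s=\frac12,\frac14,\dots,s_0$, and a last class $c\le s_0$, to which we also assign $s=s_0$. In each class let
$$\delta=\tfrac1{16}\sqrt{s_0^3/s}\le s/16 .$$

In a basis whose first vector is the midpoint, the states are proportional to $(1,\pm\alpha_0)$, with $|\alpha_0|^2=(1-c)/(1+c)$. Hence $|\alpha_0|\le1-c/2$. We round this basis to a net of $O(\delta^{-2})$ bases. Up to a phase, this changes the ratio $\zeta$ of the two components to $(\zeta+\zeta_0)/(1-\bar\zeta_0\zeta)$ with $|\zeta_0|\le\delta$, which moves it by at most $4\delta$. In the rounded basis
$$\psi_{1,2}\propto(1,\beta\pm\alpha),\qquad|\beta|\le4\delta,\qquad|\alpha|\le1-c/2+4\delta .$$

Set $b=8\delta$. In the last class take $a=1+8\delta$ and $\lambda=(a+b)^2$. In the other classes take $a=1-s/8$ and $\lambda=1+b^2/(1-a^2)$. In all cases
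$$|\alpha|/a\le1-s/8,\qquad|\beta|/b\le1/2,\qquad\lambda-1\lesssim s_0^3/s^2 .$$
The program consists of labels for the class and the basis, together with the unit vector
$$\phi\propto\sum_{j=0}^{N_1}\sum_{l=0}^{N_2}(\alpha/a)^j(\beta/b)^l\,|j,l\rangle .\tag{1}$$

Let $S_0$ project onto $j<N_1$, $l<N_2$. Let $S_1$ and $S_2$ lower $j$ and $l$, respectively, and then apply $S_0$. These are contractions, with $aS_1\phi=\alpha S_0\phi$ and $bS_2\phi=\beta S_0\phi$. The machine reads the labels and uses $E_i=M_i^\dagger M_i$, where
$$M_{1,2}=\frac{S_0\otimes\langle1|-(bS_2\mp aS_1)\otimes\langle0|}{\sqrt{2\lambda}} .$$
Substitution gives $M_1(\phi\otimes\psi_2)=M_2(\phi\otimes\psi_1)=0$, so no error is ever made. For $v=v_0\otimes|0\rangle+v_1\otimes|1\rangle$ we have
$$\lambda\big(\|M_1v\|^2+\|M_2v\|^2\big)\le(\|v_1\|+b\|v_0\|)^2+a^2\|v_0\|^2\le\lambda\|v\|^2 .$$
The last step uses the Cauchy–Schwarz inequality if $a<1$ and the triangle inequality if $a>1$. Thus $E_1+E_2\le1$.

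The success probabilities are
$$1-q_{1,2}=\frac{\|S_0\phi\|^2}{\lambda}\,\frac{2|\alpha|^2}{1+|\beta\pm\alpha|^2}.$$
By convexity, the mean of the second factor over the two signs is at least $2|\alpha|^2/(1+|\alpha|^2+|\beta|^2)$. This in turn is at least $1-c$, because the real part of the overlap gives
$$c\ge\frac{1-|\alpha|^2+|\beta|^2}{1+|\alpha|^2+|\beta|^2}.$$
The excess for one copy therefore obeys $\varepsilon_1\le1-\|S_0\phi\|^2/\lambda$.

Write $L=\log(1/s_0)$. Taking $N_1=O(L/s)$ and $N_2=O(L)$ makes $1-\|S_0\phi\|^2\le s_0^3$, so that $\varepsilon_1\lesssim s_0^3/s^2$. Each class has probability $O(s^2)$ and uses dimension $O(\delta^{-2}N_1N_2)=O(L^2/s_0^3)$. Summing over the $O(L)$ classes gives $\Delta\lesssim s_0^3L$ and $D\lesssim L^3/s_0^3$.

For general $m$ we keep the labels, replace $\phi$ by $\phi^{\otimes m}$, and test each data copy separately. Counting monomials in $\alpha,\beta$ shows that these vectors span at most $(mN_1+1)(mN_2+1)$ dimensions. The single-copy probabilities have mean $c+\varepsilon_1$ and product at least $c^2$, so $(q_1-q_2)^2/4\le2\varepsilon_1$. Taylor's formula then gives $(q_1^m+q_2^m)/2-c^m\le m^2\varepsilon_1$. We conclude that
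$$\Delta^?(D)\lesssim\frac{\log^4D}{D}.\tag{2}$$

**Minimum error approach.** For any purity, let $\Gamma_\pm\geq0$ be the positive and negative parts of $\Gamma=\rho_1^{\otimes m}-\rho_2^{\otimes m}$. With $[\phi]=|\phi\rangle\langle\phi|$, the Helstrom formula gives
$$\varepsilon=\tfrac12{\rm tr}\,E_2([\phi]\otimes\Gamma_+)+\tfrac12{\rm tr}\,E_1([\phi]\otimes\Gamma_-).\tag{3}$$
We say that a program has *accuracy* $\zeta$ if every unit vector in the support of $\Gamma_+$ gives outcome 2 with probability at most $\zeta^2$, and likewise for $\Gamma_-$ and outcome 1. Then $\varepsilon\le\zeta^2$.

For pure states $\Gamma$ has two nonzero eigenvalues, $\pm\sqrt{1-c^{2m}}$, with unit eigenvectors $x_\pm$. If $m=1$, these depend only on the direction of $\vec n_1-\vec n_2$, which we call the *axis*. A net of $D$ axes has accuracy $O(D^{-1/2})$, so $\Delta^{\rm ME}(D)\lesssim1/D$.

For $m\ge2$ we must also encode the two parameters that remain when the axis is fixed. Take the axis vertical. The two states are then exchanged by the antiunitary reflection $T(\alpha,\beta)=(\bar\beta,\bar\alpha)$. All such pairs are obtained, as $h=(h_1,h_2)$ runs over the torus $\mathbb T^2$, from
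$$\psi_1=\Big(e^{-ih_2}\cos\big(\tfrac\pi4-\tfrac\theta2\big),\;e^{ih_2}\sin\big(\tfrac\pi4-\tfrac\theta2\big)\Big),\qquad\psi_2=T\psi_1,\qquad\theta=\tfrac\pi2\sin^2h_1 .$$
Here $\langle\psi_1|\psi_2\rangle=\cos\theta$, and
$$x_\pm=\frac{\Psi_1+\Psi_2}{2\sqrt{1+\cos^m\theta}}\pm\frac{\Psi_1-\Psi_2}{2\sqrt{1-\cos^m\theta}} .$$
These vectors are smooth on the whole torus, since a factor $\theta$ cancels in the second fraction.

The central object of the analysis is the kernel
$$\chi(h,h')=\langle x_+(h)|x_-(h')\rangle .$$
It vanishes on the diagonal, and it is symmetric because $x_-=T^{\otimes m}x_+$. Its first derivatives therefore vanish on the diagonal too:
$$\chi(h,h')=O(|h-h'|^2).\tag{4}$$
We now use this to obtain accuracy $K^{-2}$ from a program that locates $h$ only to within $K^{-1}$.

As in optimal phase encodings [15], we use a tapered window. Let $W(t)=(1-t^2)^2$ for $|t|\le1$, and $W=0$ elsewhere. Let $f(y)\propto\sum_pW(p/K)e^{ipy}$ have unit norm in $L^2(\mathbb T)$. Let the operator $A$ multiply the $p$th Fourier coefficient by $iW'(p/K)/[KW(p/K)]$ if $|p|\le K-R$, and by zero otherwise. Here $R$ is a constant, and $\|A\|\le4/R$. For $y\in[-\pi,\pi]$,
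$$\|y^2f\|,\quad\|(\sin y)f-Af\|,\quad\|A^\dagger Af\|,\quad\|Af\|^2\ \lesssim\ K^{-2}.\tag{5}$$
To see this, note that $y^2\lesssim1-\cos y$. Multiplication by $1-\cos y$ and by $\sin y$ takes second and first differences of the Fourier coefficients, and $W'$ is Lipschitz and is $O(R/K)$ where $A$ is cut off. This gives the first two bounds. The other two follow from $W'^2\le16W$.

The program is $\phi_h(\xi)=f(y_1)f(y_2)$, with $y=\xi-h$. It lies in a subspace of $L^2(\mathbb T^2)$ of dimension $(2K-1)^2$. With $A_j$ acting on the $j$th variable, define a map from scalar to vector valued functions by
$$(Vg)(\xi)=g(\xi)\,x_+(\xi)-\sum_{j=1,2}(A_jg)(\xi)\,\partial_jx_+(\xi).$$
Choose $R$ large enough that $\|Vg\|\ge\|g\|/2$. We take $E_1$ to be the projector onto the range of $V$, compressed to the program subspace.

By Taylor's formula, $x_+(h)=x_+(\xi)-\sum_j\sin y_j\,\partial_jx_+(\xi)+O(|y|^2)$. Hence Eq. (5) gives
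$$\|\phi_h\otimes x_+(h)-V\phi_h\|\lesssim K^{-2}.$$
The projection of $\phi_h\otimes x_-(h)$ onto the range of $V$ has norm at most twice that of
$$V^\dagger\big(\phi_h\otimes x_-(h)\big)=\chi(\xi,h)\,\phi_h-\sum_jA_j^\dagger\big[\partial_{\xi_j}\chi(\xi,h)\,\phi_h\big].$$
By Eq. (4), $\chi=O(|y|^2)$ and $\partial_{\xi_j}\chi=\sum_lb_{jl}(h)\sin y_l+O(|y|^2)$, with bounded $b_{jl}$. The right-hand side is thus $-\sum b_{jl}A_j^\dagger A_l\phi_h+O(K^{-2})$, which is $O(K^{-2})$ by Eq. (5).

The accuracy is therefore $O(K^{-2})$. It is preserved if the axis is rounded to a net of $O(K^4)$ points and stored classically. The total dimension is $O(K^6)$, so every pair has a program of accuracy $O(D^{-1/3})$, and
$$\Delta^{\rm ME}(D)\lesssim D^{-2/3}.\tag{6}$$

## III. Lower bounds for pure states

As in the no-programming theorem [9], we study the overlaps $k(u,u')=\langle\phi(u)|\phi(u')\rangle$. We regard kernels as integral operators, so that $k$ has rank at most $D$. Products of kernels are pointwise, and a prime indicates evaluation at $u'$.

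**Unambiguous approach.** Write $\psi_{1,2}=g\,(\cos\frac\theta2,\pm\sin\frac\theta2)$, with $g\in SU(2)$ Haar distributed and $c=\cos\theta$. The interval $\frac13\le c\le\frac23$ has probability $\frac13$, so we can fix $c$ in it with $\int\varepsilon\,dg\le3\Delta$.

Put $\Phi_i=\phi\otimes\Psi_i$ and $e=E_?(\Phi_1-\Phi_2)$. The absence of errors gives $\langle\Phi_1|\Phi_2'\rangle=\langle\Phi_1|E_?|\Phi_2'\rangle$. It follows that $\|e\|^2\le q_1+q_2-2c^m=2\varepsilon$, and that
$$(X^m-Y^m)\,k=\langle e|\Phi_2'\rangle-\langle\Phi_2|e'\rangle,\tag{7}$$
where $X=\langle\psi_1|\psi_2'\rangle$ and $Y=\langle\psi_2|\psi_1'\rangle$.

Direct calculation gives $X-Y=2\omega\sin\theta$, with $\omega={\rm Re}\,(g^\dagger g')_{10}$. So $X^m-Y^m=\omega F$, where $F=2\sin\theta\sum_jX^jY^{m-1-j}$.

We first dispose of $F$. A kernel $\langle\alpha(g)|\beta(g')\rangle$, acting by pointwise multiplication, increases operator norms and suprema by a factor of at most $\sup\|\alpha\|\sup\|\beta\|$. The infimum of this product over all such representations is a Banach algebra norm. On a small neighbourhood $U$ of the identity, $X-c$ and $Y-c$ are small in this norm, so $1/F$ is bounded in it by a Neumann series. We fix such a $U$, depending only on $m$, and restrict all integrals over $g,g'$ to it.

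Next, $\omega$ is the Euclidean inner product of two uniformly distributed points of $S^3$: the second column of $g$ and the first column of $g'$. By the Funk–Hecke formula, the singular values of a kernel $\mu(\omega)$ on $SU(2)$ are the moduli of
$$\frac{2}{\pi j}\int_{-1}^1\mu(t)\sin(j\arccos t)\,dt,\qquad j=1,2,\dots$$
If $\int_{-1}^1\mu=0$, we may subtract $\sin(j\pi/2)$ inside the integral. This gives the operator norm bound
$$\|\mu(\omega)\|\le\int_{-1}^1|t\,\mu(t)|\,dt .\tag{8}$$

Let $\nu(t)$ equal $1$ for $|t|\le1$, $-1$ for $1<|t|\le2$, and $0$ otherwise. For $|t|\le1$ and $L\ge1$,
$$1=\nu(2^Lt)+\sum_{l=0}^{L-1}t\,\mu_l(t),\qquad\mu_l(t)=\frac{\nu(2^lt)-\nu(2^{l+1}t)}{t}.$$
Both $\nu(2^Lt)$ and the odd functions $\mu_l$ have zero integral. Setting $H_l=\mu_l(\omega)/F$, we find from Eq. (8) and the definition of $\mu_l$ that
$$\|\nu(2^L\omega)\|\le4^{1-L},\qquad\|H_l\|\lesssim2^{-l},\qquad\sup|H_l|\lesssim2^l .$$

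Consider $\varrho=\int[\phi]\,dg$ and $\mathcal P={\rm tr}\varrho^2=\iint|k|^2$. The rank condition gives $\mathcal P\ge|U|^2/D$. On the other hand, $|k|^2$ is the Gram kernel of the unit vectors $\phi\otimes\bar\phi$, so Eq. (7) yields
$$\mathcal P\le4^{1-L}+\sum_{l<L}\Big|\iint H_l\,\bar k\,\big(\langle e|\Phi_2'\rangle-\langle\Phi_2|e'\rangle\big)\Big|.\tag{9}$$

The two inner products are treated alike, and we take the second. Split the vector $\phi$ in $\Phi_2$ as $\phi_<+\phi_>$, according to whether the eigenvalues of $\varrho$ are at most $4^{-l}$ or larger.

For the first part, $\int[\phi_<\otimes\Psi_2]\,dg\le4^{-l}$ as an operator. By the Cauchy–Schwarz inequality, its contribution is at most
$$\sup|H_l|\cdot\sqrt{\mathcal P}\cdot2^{-l}\sqrt{6\Delta}\lesssim\sqrt{\mathcal P\Delta}.$$
For the second part, $\int\|\phi_>\|^2dg\le4^l\mathcal P$, and the integrand is $H_l\,\langle\bar\phi\otimes\phi_>\otimes\Psi_2|\bar\phi'\otimes e'\rangle$. Its contribution is at most
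$$\|H_l\|\cdot2^l\sqrt{\mathcal P}\cdot\sqrt{6\Delta}\lesssim\sqrt{\mathcal P\Delta}.$$

Choose $L=O(\log D)$ with $4^{1-L}\le|U|^2/(2D)$. Then Eq. (9) gives $\mathcal P\lesssim L\sqrt{\mathcal P\Delta}$, and therefore, for $D\ge2$,
$$\Delta^?(D)\gtrsim\frac1{D\log^2D}.\tag{10}$$

**Minimum error approach.** Extend $\chi(u,u')=\langle x_+|x_-'\rangle$ to pairs with different axes. Since $E_1+E_2=1$,
$$\chi k=\langle\phi\otimes x_+|E_1(\phi'\otimes x_-')\rangle+\langle E_2(\phi\otimes x_+)|\phi'\otimes x_-'\rangle .$$
A kernel $\langle\alpha(u)|\beta(u')\rangle$ has trace norm at most $\|\alpha\|_{L^2}\|\beta\|_{L^2}$. On any coordinate ball where the prior density and the two eigenvalues stay away from zero, Eq. (3) thus gives
$$\|\chi k\|_1\lesssim\sqrt\Delta .\tag{11}$$
The same holds for $\chi^\dagger(u,u')=\overline{\chi(u',u)}$.

We combine this with the following statement, proved in Appendix A.

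*Rank bound.* Let $u=(v,z)\in\mathbb R^p\times\mathbb R^q$. Let $\chi_j(u,u')$ be finitely many kernels, smooth near $(u_0,u_0)$, which vanish on the diagonal together with their first derivatives in $z'$. Then
$$\chi_j\big(u,u+(\sigma^2w,\sigma\eta)\big)=\sigma^2R_j(u,w,\eta,\sigma)$$
with $R_j$ smooth. Suppose that the only common zero of the $R_j(u_0,w,\eta,0)$ is $(w,\eta)=0$. Then, on any sufficiently small fixed ball around $u_0$, every Gram kernel $k$ of unit vectors in $\mathbb C^D$ satisfies
$$\sum_j\|\chi_jk\|_1\gtrsim D^{-2/(2p+q)}.\tag{12}$$

We use coordinates $v,z\in\mathbb C$, in which the pair is obtained from
$$\psi_1\propto(1,\bar z),\qquad\psi_2\propto(z,1)\tag{13}$$
by the rotation $\exp(v|0\rangle\langle1|-\bar v|1\rangle\langle0|)$. This is a smooth chart for small $v$ and $z$, since the axis determines $v$, and then $\psi_1$ determines $z$. At $v=0$,
$$x_+\propto\Psi_1-\bar\tau\Psi_2,\qquad x_-\propto\Psi_2-\tau\Psi_1,$$
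where $\tau=C/(1+\sqrt{1-|C|^2})$ and $C=[2z/(1+|z|^2)]^m$. Consequently
$$\chi=(z+z')^m-2^{m-1}(z^m+z'^m)+\cdots,$$
where the omitted terms have degree at least $m+2$ in $z,z'$ and their conjugates.

By Eq. (4), the first derivative of $\chi$ in $z'$ vanishes on the diagonal; this property is unaffected by rotations and choices of phase. At $u_0=(0,z)$, the term of $\chi$ linear in $w=v'-v$ and the term quadratic in $\eta=z'-z$ are
$$\begin{aligned}\Lambda(w)&=m(2z)^{m-1}w+O(|z|^{m+1}|w|),\\ Q(\eta)&=-\tbinom m2(2z)^{m-2}\eta^2+O(|z|^m|\eta|^2).\end{aligned}\tag{14}$$
The first is the matrix element of the rotation generator between $x_+$ and $x_-$.

Let $m\ge2$ and fix a small $z\ne0$. Then $|\Lambda(w)|\gtrsim|w|$ and $|Q(\eta)|\gtrsim|\eta|^2$. At $\sigma=0$, the functions $R_j$ for $\chi$ and $\chi^\dagger$ are $Q+\Lambda$ and $\overline{Q-\Lambda}$, which vanish together only at the origin. Equations (11) and (12) with $p=q=2$ give $\sqrt\Delta\gtrsim D^{-1/3}$.

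For $m=1$, $\chi$ does not depend on $z,z'$. We apply the rank bound with $(p,q)=(2,0)$ at each fixed $z$ and integrate over $z$. Together with Sec. II, we obtain
$$\Delta^{\rm ME}(D)=\begin{cases}\Theta(D^{-1}),&m=1,\\ \Theta(D^{-2/3}),&m\ge2.\end{cases}\tag{15}$$

**Classical programs.** Let $m\ge2$. On at least half of a small ball around $u_0$ we have $\varepsilon\lesssim\Delta$. Suppose that two such points, at distance $d$, share a label and hence a POVM on the data. Inserting $E_1+E_2=1$ gives
$$|\chi(u,u')|\lesssim\sqrt\Delta,\qquad|\langle x_+-x_+'|x_--x_-'\rangle|\lesssim d\sqrt\Delta .$$
The first bound implies $|w|\lesssim\sqrt\Delta+d^2$. The second inner product equals
$$-\chi(u,u')-\chi(u',u)=-2Q(\eta)+O(|w|d+d^3).$$
Hence $d^2=|w|^2+|\eta|^2\lesssim d\sqrt\Delta+d^3$, and so $d\lesssim\sqrt\Delta$ if the ball is small. Each label therefore serves a volume $O(\Delta^2)$ of these points, and
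$$\Delta\gtrsim D^{-1/2}\qquad(\text{classical programs},\ m\ge2).\tag{16}$$

## IV. Mixed states

Let now $0<r<1$. The states have full rank, so only the minimum error approach applies. For $m=1$, $\Gamma$ is $r$ times its pure state value and the rate is unchanged.

For $m=2$ we write
$$2\Gamma=(\rho_1-\rho_2)\otimes(\rho_1+\rho_2)+(\rho_1+\rho_2)\otimes(\rho_1-\rho_2).$$
In a suitable frame $\rho_1-\rho_2=r\sin\theta\,\sigma_z$ and $\rho_1+\rho_2=1+r\cos\theta\,\sigma_x$. Thus $\Gamma$ is a positive multiple of the Helstrom matrix of a *pure* pair with the same axis and overlap $r\cos\theta$. The construction of Sec. II works for every pure pair, and the lower bounds of Sec. III use only an open set of pairs with small overlap. Equations (15) and (16) therefore remain valid for $m=2$.

For $m\ge3$ we use the block decomposition employed in Ref. [5]. Up to multiplicities, $\Gamma$ is the direct sum of
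$$\Big(\frac{1-r^2}4\Big)^{(m-l)/2}\Gamma_l,\qquad l=m,m-2,\dots,$$
where $\Gamma_l$ is the restriction of $\rho_1^{\otimes l}-\rho_2^{\otimes l}$ to the symmetric subspace. The blocks $l=1,3$ occur for odd $m$, and the blocks $l=2,4$ for even $m$. Equation (11) holds for any two eigenvectors with eigenvalues of opposite sign, so each block supplies a kernel.

We keep the coordinates (13) for the directions $\vec n_i$, and fix a small $z\ne0$. The lower block behaves as in the pure case: the linear term of its kernel does not involve $\eta$ and is injective in $w$. In Appendix B we show that the upper block has a kernel whose linear term at $w=0$ is injective in $\eta$. The two linear terms together are injective on $\mathbb R^4$. The rank bound with $(p,q)=(4,0)$ then gives
$$\Delta^{\rm ME}(D)\gtrsim D^{-1/2}\qquad(r<1,\ m\ge3).\tag{17}$$
The next section shows that this rate is attained.

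## V. Programs prepared from copies

Suppose that the machine is given a program of accuracy $\zeta$ for a pair $\hat u$, while the true pair is $u$. Let $\delta$ be the sum of the errors in the two directions, and $d=|\vec n_1-\vec n_2|$.

Every nonzero eigenvalue of $\Gamma$ has modulus $\gtrsim d$. For pure states this follows from $\sqrt{1-c^{2m}}\ge d/2$. For mixed states $\Gamma$ is congruent to $M^{\otimes m}-1$, where $M=\rho_2^{-1/2}\rho_1\rho_2^{-1/2}$ has eigenvalues $\lambda^{\pm1}$ with $\lambda-1\gtrsim d$. By the min-max principle, the congruence changes each eigenvalue by a bounded factor.

If $\Gamma x=\gamma x$ with $\gamma>0$, then $(\gamma-\hat\Gamma)x=(\Gamma-\hat\Gamma)x$. The component of $x$ outside the support of $\hat\Gamma_+$ therefore has norm $O(\delta/\gamma)$, and $x$ contributes at most $\gamma[\zeta+O(\delta/\gamma)]^2$ to Eq. (3). Negative eigenvalues are treated in the same way, and
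$$\varepsilon(u)\lesssim\zeta^2+\delta^2/d.\tag{18}$$
The average of $1/d$ is finite.

As a first consequence, round both directions to a net of mesh $\delta$ and perform the Helstrom measurement of the rounded pair. This classical program has $D=O(\delta^{-4})$ and $\Delta\lesssim\delta^2$. Hence Eqs. (16) and (17) are tight.

As a second consequence, consider the setting of Ref. [5], where only $n$ copies of each unknown state are supplied. Suppose that they must be processed into a memory before the data arrive. Pauli measurements estimate both directions with mean square error $O(1/n)$. Preparing the program of the estimated pair then gives an average excess $O(\zeta^2+1/n)$. Conversely, whatever the processing, the content of the memory is a program, so our lower bounds apply to it.

The memory necessary and sufficient for an excess error $O(1/n)$ is therefore
$$\log_2D=O(1)+\begin{cases}\log_2n,&m=1,\\ \tfrac32\log_2n,&m=2,\ \text{or}\ m\ge3\ \text{and}\ r=1,\\ 2\log_2n,&m\ge3\ \text{and}\ r<1.\end{cases}\tag{19}$$
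A classical memory needs $2\log_2n+O(1)$ bits for every $m\ge2$. In the middle case a quantum memory is smaller even though it is filled only after all the copies have been measured.

## VI. Conclusions

We have determined the exponents that govern programmable discrimination of qubit states of known purity when the program is arbitrary. For pure states, copies are not the most economical program. The unambiguous excess can be reduced from $D^{-1/2}$ to $D^{-1}$, up to logarithms [Eqs. (2) and (10)]. With several data copies the optimal minimum error excess is $D^{-2/3}$ [Eq. (15)]. This exponent arises because a reflection symmetry lets two of the four parameters of the pair be stored with half as many qubits. Depolarizing noise of any fixed strength removes that saving once there are three data copies [Eq. (17)].

Our unambiguous bounds differ by a factor $\log^6D$. The unambiguous construction also assumes that the programmer knows the pair, and we have not shown that it can be prepared from copies without introducing errors. These two points, the leading constants, and the case of unknown purity remain open.

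## Appendix A: Proof of the rank bound

Let $B(w,\eta)$ be smooth, compactly supported and equal to one near the origin. Define
$$G_\sigma(u,u')=B\Big(\frac{v'-v}{\sigma^2},\frac{z'-z}{\sigma}\Big).$$
The function $B(w,\eta)-B(4w,2\eta)$ has compact support that avoids the origin. By continuity, $\sum_i|R_i|^2$ is bounded below on this support for all $u$ in a ball $\Omega_1$ around $u_0$ and all $\sigma$ up to some $\sigma_0$. Writing $u'=u+(\sigma^2w,\sigma\eta)$, we have
$$G_\sigma-G_{\sigma/2}=\sigma^{-2}\sum_jH_j\chi_j,\qquad H_j=\frac{[B(w,\eta)-B(4w,2\eta)]\,\bar R_j}{\sum_i|R_i|^2}.$$

Let $\Omega$ be a smaller concentric ball such that $G_{\sigma_0}=1$ on $\Omega\times\Omega$. Multiply $H_j$ by a smooth cutoff in $u$ that equals one on $\Omega$ and is supported in $\Omega_1$. As a function of $(u,w,\eta)$, the result has fixed compact support and derivatives bounded uniformly in $\sigma$. Its Fourier transform therefore has uniformly bounded $L^1$ norm.

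Each Fourier mode is a phase depending on $u$ times a phase depending on $u'$, and multiplication by it preserves the trace norm. With $\mathcal T=\sum_j\|\chi_jk\|_1$, it follows that $\|(G_\sigma-G_{\sigma/2})k\|_1\lesssim\mathcal T/\sigma^2$ on $L^2(\Omega)$. Summing over scales, for $\sigma=2^{-l}\sigma_0$,
$$\|k-G_\sigma k\|_1\lesssim\mathcal T/\sigma^2 .$$

Since $|k|\le1$, the Schur test gives $\|G_\sigma k\|\lesssim\sigma^{2p+q}$. Let $P$ project onto the range of $k$. Then
$$|\Omega|={\rm tr}\,Pk\le D\,\|G_\sigma k\|+\|k-G_\sigma k\|_1\le C\big(D\sigma^{2p+q}+\mathcal T/\sigma^2\big).$$
Take the largest such $\sigma$ with $CD\sigma^{2p+q}\le|\Omega|/2$. We obtain $\mathcal T\gtrsim\sigma^2\gtrsim D^{-2/(2p+q)}$, which is Eq. (12).

## Appendix B: The blocks $l=3$ and $l=4$

At $v=z=0$, $\Gamma_l$ is diagonal in the basis labelled by the number $N=0,\dots,l$ of excitations. Its entries are positive multiples of $t^{l-2N}-t^{2N-l}$, where $t=\sqrt{(1+r)/(1-r)}$, and they are distinct. Let $x_i$ and $\Pi_i$ be the corresponding eigenvectors and spectral projectors for small $z$, and put $j=l-1$. The eigenvalue of $x_0$ is positive and that of $x_j$ is negative.

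We must show that $\langle x_0|dx_j\rangle$ is injective on displacements of $z$. Since $\Pi_0\,d\Pi_j=\langle x_0|dx_j\rangle\,|x_0\rangle\langle x_j|$, it is enough to examine the $(0,j)$ entry of this matrix.

Treat $z$ and $\bar z$ as independent complex variables, in which the projectors are holomorphic near the origin. They satisfy
$$\Pi_i(\lambda z,\bar z/\lambda)=\lambda^{-N}\Pi_i(z,\bar z)\lambda^N .$$
Comparing powers of $\lambda$ gives
$$(\Pi_0\,d\Pi_j)_{0j}=\kappa z^{j-1}dz+O(|z|^{j+1}|dz|).$$
Injectivity for small $z\ne0$ follows if $\kappa\neq0$.

To test this, set $\bar z=0$. The covariance relation then gives $\Pi_0\,z\partial_z\Pi_j=-\Pi_0N\Pi_j$. Up to a common factor and a diagonal similarity, the two density matrices become
$$\begin{pmatrix}t&1\\0&1/t\end{pmatrix},\qquad\begin{pmatrix}1/t&1\\0&t\end{pmatrix}.$$
In the monomial basis of the symmetric subspace, $\Gamma_l$ is then proportional to the upper triangular matrix with entries
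$$\binom ba\frac{t^{l-a-b}-t^{a+b-l}}{t-t^{-1}},\qquad0\le a\le b\le l .$$
Let $y$ be its left eigenvector for the index $0$, with $y_0=1$. Let $\xi$ be its right eigenvector for the index $j$, with $\xi_j=1$. Since $y\xi=0$, the coefficient $\kappa$ is a nonzero multiple of $y(j-N)\xi$. Only the indices up to $j$ enter. We write $s=t+1/t>2$.

For $l=3$ the relevant submatrix is
$$\begin{pmatrix}s^2-1&s&1\\0&1&0\\0&0&-1\end{pmatrix}.$$
Thus $\xi=(-1/s^2,0,1)$, and $y(2-N)\xi=-2/s^2\ne0$.

For $l=4$ it is
$$\begin{pmatrix}s^3-2s&s^2-1&s&1\\0&s&2&0\\0&0&0&-3\\0&0&0&-s\end{pmatrix}.$$
Solving the triangular systems gives
$$\xi=\Big(-\frac{s^2+3}{s^3(s^2-1)},\,-\frac3{s^2},\,\frac3s,\,1\Big),\qquad y_1=\frac{s^2-1}{s(s^2-3)},\qquad y_2=\frac{s^2+1}{s^2(s^2-3)}.$$
Hence
$$y(3-N)\xi=3\xi_0+2y_1\xi_1+y_2\xi_2=-\frac{6(s^2+1)}{s^3(s^2-1)}\ne0 .$$
In both cases $\kappa\ne0$ for every $0<r<1$.
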